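# Efficient Semiparametric Estimation of Dynamic Multinomial Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dynamic discrete choice models with linear payoffs in which neither the shock distribution nor the state transition density is parametrized. Buchholz, Shum and Xu give a $\sqrt T$ limit theorem for this model with two alternatives and a known discount factor, under a contraction condition and assumed first-stage rates. We allow any finite number of alternatives and an unknown discount factor, derive the semiparametric efficiency bound, and construct an estimator that attains it from a single trajectory. The first-stage rates are derived from smoothness of the primitives. The contraction condition is replaced by a rank condition, which is necessary for identification in the binary model with known discount factor when the choice probability has no critical points.

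**Keywords:** Dynamic discrete choice, Semiparametric efficiency, Unknown shock distribution, Discount factor

**JEL:** C14, C25, C61

## 1. Introduction

In the dynamic discrete choice model of Rust (1987), the distribution of the utility shocks has two roles. It converts values into choice probabilities, and it determines the option value of future decisions. Misspecifying it therefore distorts estimates of both payoffs and time preference.

Buchholz, Shum and Xu (2016, 2021; henceforth BSX) leave this distribution unspecified. For binary choice with a known discount factor, they solve a Fredholm equation for its quantile function and reduce the model to a single index in a generated regressor $m(X)$. Their Theorem 3 gives a $\sqrt T$ normal limit for the estimator of Powell, Stock and Stoker (1989; PSS) applied to an estimate of $m$. (We refer throughout to the 2016 version.) The argument requires a contraction condition on the Fredholm kernel, a joint density for $m(X)$, and very fast convergence of the first stage.

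This paper strengthens that result in three ways.

1. **Scope.** There may be any finite number of alternatives, with shocks that are dependent across alternatives. The discount factor may be estimated along with the payoffs.
2. **Efficiency.** We derive the efficiency bound when the shock distribution and the transition density are both unknown (Theorem 2). Our main result is an estimator that attains it, with a consistent variance estimator (Theorem 3).
3. **Conditions.** The contraction and density conditions are replaced by a rank condition that they imply (Theorem 1 and Proposition 1). No first-stage rate is assumed. With $d$ state variables, more than $1+d/2$ derivatives suffice.

The bound also shows that estimating the transitions has a first-order cost. The PSS variance omits this cost, and it can be arbitrarily smaller than the variance of any regular estimator (Proposition 3).

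We work with a compact state space and a smooth transition density. BSX do not impose these restrictions explicitly, so our primitive conditions do not formally nest their high-level ones.

### 1.1. Literature

For static binary choice, Chamberlain (1986) and Cosslett (1987) derived the efficiency bound, and Klein and Spady (1993) attained it. Lee (1995) treats static multinomial choice.

For dynamic models with unknown shock distribution, Aguirregabiria (2010), Blevins (2014) and Chen (2017) obtain identification from restrictions on payoffs or from exclusion restrictions. Chen also proposes estimators and covers multinomial choice. With finitely many states, Norets and Tang (2014) characterize identified sets, and Norets and Shimizu (2022) prove posterior concentration on such sets. Efficient or locally robust estimators are developed by Bajari et al. (2015), Adusumilli and Eckardt (2019), Chernozhukov et al. (2022), and van der Laan, Bibaut and Kallus (2026), all for a known shock distribution. Abbring and Daljord (2020) study identification of the discount factor in that setting. We know of no earlier efficient estimator for the dynamic model with unknown shock distribution, even with two alternatives.

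The closest general theory is Ai and Chen (2012), who give bounds and efficient sieve estimators for sequential moment restrictions, with independent data and under high-level conditions. Our efficient score splits into orthogonal parts as theirs does. The difficulty here lies in attaining the bound. An unknown function and its gradient are evaluated at estimated choice probabilities, whose support is unknown, and the optimal instrument is not known to be smooth.

Several ingredients are borrowed. Lemma 1 is the inversion of Hotz and Miller (1993) and Arcidiacono and Miller (2011), in the dual form of Chiong, Galichon and Shum (2016). Reading it as a linear equation for the shock distribution is the idea of BSX. The first-stage correction follows Newey (1994), and the sample splitting follows Schick (1986). Choosing weights by minimizing variance subject to approximate balance follows Javanmard and Montanari (2014), Zubizarreta (2015), and Hirshberg and Wager (2021). Operator-norm rates like the one in Lemma 2 appear in Löffler and Picard (2021).

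## 2. Single Agent Dynamic Multinomial Choice Model

In each period an infinitely lived agent sees a state $X_t\in\mathcal X=[0,1]^d$ and shocks $\epsilon_t\in\mathbb R^{J+1}$, and picks $Y_t\in\{0,\dots,J\}$. Action $y$ pays $r_\theta(X_t,y)+\epsilon_{yt}$, where
$$r_\theta(x,y)=W_*(x,y)+W(x,y)^\top\theta,\qquad\theta\in\mathbb R^k .$$
The functions $W_*$ and $W$ are known, and the unit coefficient on $W_*$ fixes the scale.

The discount factor $\beta$ lies in a known compact set $\mathbb B\subset[0,1)$. Either $\mathbb B=\{\beta\}$ and the parameter of interest is $\gamma=\theta$, or $\beta$ is interior to $\mathbb B$ and $\gamma=(\theta,\beta)$. We observe a stationary trajectory $(X_t,Y_t)_{t\le T}$. Write $Z_t=(X_t,Y_t,X_{t+1})$, with generic value $Z=(X,Y,X')$.

### 2.1. Characterization of the value function

**Assumption 1 (Conditional independence).** The $\epsilon_t$ are identically distributed with finite mean, and $\epsilon_t$ is independent of $X_t$ and the earlier history. Given the history through $t$, $X_{t+1}$ has density $f(\cdot|X_t,Y_t)$.

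Let $\eta_j=\epsilon_0-\epsilon_j$, and define the surplus function
$$S(u)=\mathbb E\max\{0,u_1-\eta_1,\dots,u_J-\eta_J\}.$$

**Assumption 2 (Smoothness).** For some integer $s>1+d/2$:

(i) $W_*$ and $W$ are $C^s$ in $x$, and $f$ is $C^s$ in $(x,x')$;

(ii) some iterate of the kernel $\sum_yf(x'|x,y)$ is strictly positive;

(iii) $\eta$ has a positive continuous density $f_\eta$, and $S$ is $C^{s+1}$ with positive definite Hessian.

Part (iii) covers logit, probit and their finite mixtures. For $J=1$ it says that $f_\eta$ is positive and $C^{s-1}$. Note that $s\ge2$.

Write $Ph(x,y)=\int h(x')f(x'|x,y)\,dx'$ and $\Delta w(x)=(w(x,j)-w(x,0))_{j=1}^J$. Up to an additive constant, the expected value function $V$ is the unique bounded solution of
$$V=v(\cdot,0)+S(u),\qquad v=r_\theta+\beta PV,\qquad u=\Delta v. \tag{1}$$
The probabilities of actions $1,\dots,J$ are $p(x)=\nabla S(u(x))$. Hence $V,p\in C^s$, and all $J+1$ probabilities are bounded away from zero. Let $\mathscr S_p=p(\mathcal X)$.

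By Doeblin's theorem, $X_t$ is uniformly ergodic, with a positive stationary density $\pi\in C^s$. Since the one-step density is bounded, the $j$-step densities satisfy
$$\sup_{x,x'}|f_j(x'|x)/\pi(x')-1|\le C\kappa^j,\qquad j\ge1, \tag{2}$$
for some $\kappa<1$. Throughout, $C$ is a constant that depends only on the true model.

Let $\mu$ and $\nu$ be the densities of $(X,Y)$ and $Z$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, regarding functions of $x$ as functions of $(x,y)$. Euclidean and spectral norms are written $|\cdot|$.

Let $e_0=0$, let $e_1,\dots,e_J$ be the unit vectors of $\mathbb R^J$, and put $\Sigma=\operatorname{diag}(p)-pp^\top$. With $\bar w=\mathbb E[w|X]$, every $w\in L^2(\mu)$ satisfies
$$w=\bar w+\Delta w^\top(e_y-p),\qquad \mathbb E[w\,(e_Y-p)|X]=\Sigma\Delta w. \tag{3}$$
Put $\bar Ph=\overline{Ph}$. Stationarity gives $\|Ph\|\le\|h\|$, so $I-\beta\bar P$ is invertible on $L^2(\mathcal X)$. Also $\|Ph\|_\infty\le C\|h\|$.

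### 2.2. Equilibrium condition

Let $G(q)=\sup_u\{q^\top u-S(u)\}$. On the open set $\nabla S(\mathbb R^J)$, the function $G$ is $C^{s+1}$ and $\nabla G=(\nabla S)^{-1}$. For $J=1$, $G'$ is the quantile function $Q$ of $\eta$.

For a map $q:\mathcal X\to[0,1]^J$, define
$$A_qg(x,y)=g(q(x))+\nabla g(q(x))^\top(e_y-q(x)),\qquad A=A_p .$$
Since $G(p)=p^\top u-S(u)$ and $\nabla G(p)=u$, we have $AG=u^\top e_y-S(u)=v-V$. This proves the first half of the next lemma.

**Lemma 1.** *Suppose Assumptions 1 and 2 hold. Then*
$$r_\theta+\beta PV-V=AG. \tag{4}$$
*Conversely, if $r_\theta+\beta Ph-h=A_qG$ for a bounded $h$ and a map $q$ into $\nabla S(\mathbb R^J)$, then $q=p$.*

For the converse, applying $\Delta$ gives $\Delta(r_\theta+\beta Ph)=\nabla G(q)$. The equation at $y=0$ then says that $h$ solves (1).

Subtracting a constant $c$ from $V$ and adding $(1-\beta)c$ to $G$ preserves (4). We use this to impose $\int V=0$. We also modify $G$ outside a neighborhood of $\mathscr S_p$, so that $G\in C^{s+1}([0,1]^J)$. Generic functions $g$ below are defined on $[0,1]^J$.

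## 3. Identification

The data reveal $P$ and $p$. Given these, (4) is linear in $(\theta,V,G)$.

### 3.1. Semiparametric identification

Let $\mathcal G$ be the closure of $\{Ag:g\in C^1\}$ in $L^2(\mu)$. Let $R=W$ if $\beta$ is known, and $R=(W^\top,PV)^\top$ otherwise. The linearization of (4) is
$$L(\delta,h,z)=R^\top\delta+\beta Ph-h-z,$$
defined for $\delta\in\mathbb R^{\dim\gamma}$, $h\in L^2(\mathcal X)$ with $\int h=0$, and $z\in\mathcal G$.

**Assumption 3 (Rank).** (i) $L$ is injective. (ii) If $r_{\theta'}+\beta'Ph-h\in\mathcal G$ for some $\theta'$, $\beta'\in\mathbb B$ and $h\in L^2(\mathcal X)$, then $\beta'=\beta$.

Part (ii) is vacuous when $\beta$ is known. Part (i) excludes intercepts from $W$, since these are absorbed by the shocks.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(a) $L$ has closed range and finite-dimensional kernel.*

*(b) Under Assumption 3, $\gamma$ is point identified, and so is $\nabla G$ on $\mathscr S_p$. Moreover, for all $\delta$, all continuous $h$ with $\int h=0$, and all $g\in C^1$,*
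$$|\delta|+\|h\|_\infty+\|Ag\|_\infty\le C\|L(\delta,h,Ag)\|_\infty . \tag{5}$$

*(c) If $J=1$, $\beta$ is known and $\nabla p$ vanishes nowhere, then Assumption 3 is also necessary for point identification of $(\theta,Q|_{\mathscr S_p})$.*

Proofs are in the appendix.

### 3.2. Relation to the contraction condition

Let $J=1$ and let $\beta$ be known. Write $\Gamma=\Delta P(I-\beta\bar P)^{-1}$ and $\mathbf W=(W_*,W^\top)^\top$, and put $\phi=\Delta\mathbf W+\Gamma\overline{\mathbf W}$. Eliminating $V$ from (4) shows that $g=G$ and $\vartheta=(1,\theta)$ solve
$$g'\circ p+\beta\,\Gamma(g\circ p)=\phi^\top\vartheta . \tag{6}$$
This is Lemma 2 of BSX. They average (6) given $p(X)=q$, which yields a Fredholm equation for $g'$ with kernel $\Pi(\tau,q)=\mathbb E[\Gamma 1\{p\le\tau\}\,|\,p(X)=q]$. They then assume
$$\beta^2\iint_{\mathscr S_p^2}\Pi^2<1 . \tag{7}$$
The averaged equation then has a unique solution $g_\vartheta'$ for each $\vartheta$, and their regressor is defined by $m^\top\vartheta=\phi^\top\vartheta-\beta\Gamma(g_\vartheta\circ p)$.

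**Proposition 1.** *Suppose Assumptions 1 and 2 hold, $J=1$ and $\beta$ is known. If (7) holds and $m(X)$ has a Lebesgue density, then Assumption 3 holds.*

The converse fails. The following family, which can be checked by hand, allows any $J$ and any $k$.

**Proposition 2.** *Suppose Assumptions 1 and 2 hold with $d=J+1$. Let $\Delta W_*(x)-(x_1,\dots,x_J)^\top$ be constant, let $W$ depend only on $(x_d,y)$, and let*
$$f(x'|x,y)=1+\alpha(x_d,y)\,\omega(x_d')$$
*with $\alpha,\omega$ smooth and $\int\omega=0$. Suppose no nontrivial linear combination of $\Delta W_1,\dots,\Delta W_k,\Delta\alpha$ is constant. If $\beta$ is unknown, suppose also that $\int\omega\{r_\theta(\cdot,0)+S(\Delta r_\theta)\}\ne0$. Then Assumption 3 holds.*

*For every known $\beta>1/2$, this family contains binary models that violate (7).*

## 4. Semiparametric Estimation

### 4.1. Intermediate step: the efficiency bound

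The unknown functions $V$ and $G$ drop out of (4) when it is integrated against an element of
$$\mathcal W=\{w\in L^2(\mu):\ \langle w,h-\beta Ph+Ag\rangle=0\ \text{ for all }h\in L^2(\mathcal X),\ g\in C^1\}.$$
Let $H=\nabla^2G\circ p$. For $w\in L^2(\mu)$, define
$$\psi_w(Z)=(\Delta w^\top\Sigma H)(X)\,\{e_Y-p(X)\}-\beta\,w(X,Y)\{V(X')-PV(X,Y)\}.$$
The first term is the noise in choices and the second is the noise in transitions. They are uncorrelated. Hence, with $\sigma^2=\beta^2\operatorname{Var}(V(X')|X,Y)$,
$$\Omega(w,w'):=\mathbb E[\psi_w\psi_{w'}]=\mathbb E[\Delta w^\top\Sigma H\Sigma H\Sigma\,\Delta w'+\sigma^2ww']. \tag{8}$$

The matrices $\Sigma$ and $H$ are uniformly positive definite, so (3) gives $\|w-\bar w\|^2\le C\,\Omega(w,w)$. For $w\in\mathcal W$, the choice $(h,g)=(\bar w,0)$ gives $\|\bar w\|\le\beta\|w\|$. Thus $\Omega$ is an equivalent inner product on $\mathcal W$. By the Riesz theorem, there are unique $w_i^*\in\mathcal W$ with
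$$\Omega(w_i^*,w)=\langle R_i,w\rangle\quad\text{for all }w\in\mathcal W. \tag{9}$$
Set $\psi^*=(\psi_{w_i^*})_i$ and $\mathcal I=\mathbb E[\psi^*\psi^{*\top}]$, so that $\mathcal I_{ij}=\langle w_i^*,R_j\rangle$.

Consider the submodels
$$\gamma_\tau=\gamma+\tau\delta,\qquad f_\tau=f\,(1+\tau\zeta),\qquad S_\tau=S+\tau a, \tag{10}$$
where $\zeta(Z)$ is $C^s$ with $\mathbb E[\zeta|X,Y]=0$, and $a\in C_c^\infty(\mathbb R^J)$. The appendix verifies that $S_\tau$ is a surplus function for small $\tau$. An estimator $\check\gamma$ is *regular* if $\sqrt T(\check\gamma-\gamma_\tau)$ has the same limit law along every submodel (10) with $\tau=T^{-1/2}$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. The efficient score for $\gamma$ is $\psi^*$. The matrix $\mathcal I$ is nonsingular if and only if every element of $\ker L$ has $\delta=0$. In that case, the limit law of any regular estimator is $N(0,\mathcal I^{-1})$ convolved with another law. Otherwise no regular estimator exists.*

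For $J=1$ and known $\beta=0$, $\psi^*$ is the score of Klein and Spady.

### 4.2. An efficient estimator

**Assumption 4 (Support).** There is $c>0$ such that, for all $q\in\mathscr S_p$ and $0<r\le1$, the set $\mathscr S_p\cap B(q,r)$ contains a ball of radius $cr$.

For $J=1$ this says only that $p$ is not constant. In general it holds if $\mathscr S_p$ is a convex body, or if the Jacobian of $p$ has rank $J$ everywhere, as in Proposition 2. It places no condition on the density of $p(X)$.

Take $T$ even and split the sample into two consecutive halves. Let $\mathbb E_1$ and $\mathbb E_2$ denote averages over the transitions within each half. Put
$$b=1/\lceil T^{1/(2s+d)}\rceil,\qquad\rho=b^s\log T,\qquad\lambda=\rho^{1-1/s}\log T .$$
Because $s>1+d/2$,
$$\lambda\rho=o(T^{-1/2}). \tag{11}$$

**First, estimate the law of the data.** Partition $\mathcal X$ into cubes of side $b$. Let $\varphi$ collect, over all cubes, Lebesgue-orthonormal bases of the polynomials of degree less than $s$ on each cube. Set
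$$\hat\nu(x,y,x')=\varphi(x)^\top\,\mathbb E_1[\varphi(X)\varphi(X')^\top1\{Y=y\}]\,\varphi(x'),$$
$$\hat\mu=\int\hat\nu\,dx',\qquad\hat p_j=\frac{\hat\mu(\cdot,j)}{\sum_y\hat\mu(\cdot,y)},\qquad\hat Ph=\frac{\int\hat\nu\,h(x')\,dx'}{\hat\mu}.$$

**Lemma 2.** *Suppose Assumptions 1 and 2 hold. With probability tending to one, $\|\hat\mu-\mu\|_\infty+\|\hat p-p\|_\infty\le\rho$ and, for all $h$,*
$$\|(\hat P-P)h\|\le\rho\|h\|,\qquad\|(\hat P-P)h\|_\infty\le\rho\|h\|_{C^s}.$$

**Second, compute a pilot estimate.** Let $(\tilde\theta,\tilde\beta,\tilde V,\tilde G)$ minimize
$$\|r_{\theta'}+\beta'\hat Ph-h-A_{\hat p}g\|_\infty+\rho\,\big(|\theta'|+\|h\|_{C^s}+\|g\|_{C^{s+1}}\big) \tag{12}$$
over $\theta'$, $\beta'\in\mathbb B$, $h$ with $\int h=0$, and $g$. For each $\beta'$ this is a convex problem.

**Third, choose the instruments.** Let $\hat R$ be $R$ with $\hat P\tilde V$ in place of $PV$. Let $\hat\Omega$ be (8), integrated against $\hat\mu$, with
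$$\hat\Sigma=\operatorname{diag}(\hat p)-\hat p\hat p^\top,\qquad \hat H=\nabla^2\tilde G\circ\hat p,\qquad\hat\sigma^2=\tilde\beta^2\{\hat P(\tilde V^2)-(\hat P\tilde V)^2\}^+ .$$
Define
$$N(h,g)=\|h\|_{\hat\mu}+\|A_{\hat p}g\|_\infty+\rho\|g\|_{C^{s+1}},$$
where the subscript $\hat\mu$ refers to $L^2(\hat\mu)$. Let $\hat{\mathcal W}$ be the convex set of all $w$ such that
$$|\langle w,h-\tilde\beta\hat Ph+A_{\hat p}g\rangle_{\hat\mu}|\le\lambda N(h,g)\quad\text{for all }h\in L^2(\mathcal X),\ g\in C^{s+1}. \tag{13}$$
Let $\hat w_i$ minimize $\hat\Omega(w,w)-2\langle\hat R_i,w\rangle_{\hat\mu}$ over $\hat{\mathcal W}$, and put $\hat{\mathcal I}_{ij}=\langle\hat w_i,\hat R_j\rangle_{\hat\mu}$.

**Finally, update on the other half.** Define
$$\hat\psi_i(Z)=\Delta\hat w_i^\top\hat\Sigma\hat H(e_Y-\hat p)-\hat w_i\{r_{\tilde\theta}+\tilde\beta\tilde V(X')-\tilde V-A_{\hat p}\tilde G\},$$
where functions without arguments are evaluated at $(X,Y)$. Set $\hat\gamma^{(1)}=\tilde\gamma+\hat{\mathcal I}^{-1}\mathbb E_2\hat\psi$. Exchange the halves to obtain $\hat\gamma^{(2)}$, and let $\hat\gamma=(\hat\gamma^{(1)}+\hat\gamma^{(2)})/2$.

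Both minimizations need only come within $\rho$ of the infimum. Solutions can therefore be selected measurably from countable dense sets, since $\hat{\mathcal W}$ is convex with nonempty interior. If some step is undefined, set $\hat\gamma=0$.

**Theorem 3.** *Suppose Assumptions 1–4 hold. Then*
$$\sqrt T(\hat\gamma-\gamma)=\mathcal I^{-1}\frac1{\sqrt T}\sum_{t<T}\psi^*(Z_t)+o_p(1)\ \overset d\longrightarrow\ N(0,\mathcal I^{-1}).$$
*The estimator $\hat\gamma$ is regular, and so attains the bound of Theorem 2. Moreover, $\hat{\mathcal I}\to\mathcal I$ in probability, and $\sup_{\mathscr S_p}|\nabla\tilde G-\nabla G|=O_p(\rho)$.*

The proof turns on the choice of $N$. The constraint (13) is loose enough that $w_i^*$ itself satisfies it, whether or not $w_i^*$ is smooth. It is also tight enough to remove the pilot error, which has $N$-norm $O(\rho)$ and so contributes $O(\lambda\rho)$. No convergence rate for $\hat w_i$ is needed.

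### 4.3. Comparison with the average derivative estimator

BSX need $m(X)\in\mathbb R^{k+1}$ to have a density, which for smooth $m$ forces $k+1\le d$. Theorem 3 has no such restriction.

They also assume $\mathbb E|\hat m-m|^2=o(T^{-1/2}h_\theta^3)$, with bandwidth $h_\theta=T^{-1/c}$ and $c<k+4+1\{k\text{ odd}\}$. With at most three coefficients, this asks for a mean squared error of $o(1/T)$. With more coefficients, the usual rate $T^{-2s/(2s+d)}$ meets it only if $s>6+d/2$.

Their limiting variance is that of the infeasible estimator that knows $m$. In general it cannot be attained regularly.

**Proposition 3.** *Fix a known $\beta\in(0,1)$. There are binary models satisfying Assumptions 1–4 and (7), with $m(X)$ having a smooth density that vanishes on the boundary of its support, in which the variance for $\theta$ implied by Theorem 3 of BSX is an arbitrarily small fraction of $\mathcal I^{-1}$.*

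## 5. Conclusions

Payoff parameters and the discount factor in a dynamic multinomial choice model can be estimated efficiently without specifying the shock distribution or the transitions. In the smooth binary model with known discount factor and no critical points of $p$, Theorems 1(c) and 3 show that point identification of the structure already suffices.

Some questions remain open. We do not claim that $s>1+d/2$ is the least smoothness required. Our estimator never solves the dynamic program, but it involves convex programs over function spaces, and we have not studied its numerical implementation or its finite-sample behavior.

## References

Abbring, J. and Ø. Daljord (2020). Identifying the discount factor in dynamic discrete choice models. *Quantitative Economics*.

Adusumilli, K. and D. Eckardt (2019). Temporal-difference estimation of dynamic discrete choice models. arXiv:1912.09509.

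Aguirregabiria, V. (2010). Another look at the identification of dynamic discrete decision processes. *Journal of Business & Economic Statistics*.

Ai, C. and X. Chen (2012). The semiparametric efficiency bound for models of sequential moment restrictions containing unknown functions. *Journal of Econometrics*.

Arcidiacono, P. and R. Miller (2011). Conditional choice probability estimation of dynamic discrete choice models with unobserved heterogeneity. *Econometrica*.

Bajari, P., V. Chernozhukov, H. Hong and D. Nekipelov (2015). Identification and efficient semiparametric estimation of a dynamic discrete game. NBER working paper.

Blevins, J. (2014). Nonparametric identification of dynamic decision processes with discrete and continuous choices. *Quantitative Economics*.

Buchholz, N., M. Shum and H. Xu (2016, 2021). Semiparametric estimation of dynamic discrete choice models. arXiv:1605.08369; *Journal of Econometrics* 223, 312–327.

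Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. *Journal of Econometrics*.

Chen, L.-Y. (2017). Identification of discrete choice dynamic programming models with nonparametric distribution of unobservables. *Econometric Theory*.

Chernozhukov, V., J. Escanciano, H. Ichimura, W. Newey and J. Robins (2022). Locally robust semiparametric estimation. *Econometrica*.

Chiong, K., A. Galichon and M. Shum (2016). Duality in dynamic discrete-choice models. *Quantitative Economics*.

Cosslett, S. (1987). Efficiency bounds for distribution-free estimators of the binary choice and the censored regression models. *Econometrica*.

Hirshberg, D. and S. Wager (2021). Augmented minimax linear estimation. *Annals of Statistics*.

Hotz, V. J. and R. Miller (1993). Conditional choice probabilities and the estimation of dynamic models. *Review of Economic Studies*.

Javanmard, A. and A. Montanari (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research*.

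Klein, R. and R. Spady (1993). An efficient semiparametric estimator for binary response models. *Econometrica*.

Lee, L.-F. (1995). Semiparametric maximum likelihood estimation of polychotomous and sequential choice models. *Journal of Econometrics*.

Löffler, M. and A. Picard (2021). Spectral thresholding for the estimation of Markov chain transition operators. *Electronic Journal of Statistics*.

Newey, W. (1994). The asymptotic variance of semiparametric estimators. *Econometrica*.

Norets, A. and K. Shimizu (2022). Semiparametric Bayesian estimation of dynamic discrete choice models. arXiv:2202.04339.

Norets, A. and X. Tang (2014). Semiparametric inference in dynamic binary choice models. *Review of Economic Studies*.

Powell, J., J. Stock and T. Stoker (1989). Semiparametric estimation of index coefficients. *Econometrica*.

Rust, J. (1987). Optimal replacement of GMC bus engines. *Econometrica*.

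Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Annals of Statistics*.

Tropp, J. (2011). Freedman's inequality for matrix martingales. *Electronic Communications in Probability*; arXiv:1101.3039.

van der Laan, L., A. Bibaut and N. Kallus (2026). Efficient inference for inverse reinforcement learning and dynamic discrete choice models. arXiv:2512.24407.

van der Vaart, A. and J. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Zubizarreta, J. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. *Journal of the American Statistical Association*.

## Appendix A. Proofs

### A.1. Proof of Theorem 1

**(a)** If $z=Ag$, then $\bar z=g\circ p$ and $\Delta z=\nabla g\circ p$. Hence
$$\nabla\bar z=(\partial p/\partial x^\top)^\top\Delta z . \tag{A.1}$$
By taking limits, (A.1) holds in the weak sense for all $z\in\mathcal G$. Thus $z\mapsto\bar z$ is bounded from $\mathcal G$ to $H^1(\mathcal X)$. By Rellich's theorem it is compact into $L^2(\mathcal X)$.

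Abbreviate $L(\delta,h,z)$ to $L$. Averaging over $Y$ gives $(I-\beta\bar P)h=\bar R^\top\delta-\bar z-\bar L$. This bounds $h$, and the definition of $L$ then bounds $z$:
$$|\delta|+\|h\|+\|z\|\le C(\|L\|+|\delta|+\|\bar z\|).$$
Peetre's lemma states that a bounded operator satisfying $\|x\|\le C(\|Lx\|+\|Kx\|)$, with $K$ compact, has closed range and finite-dimensional kernel. This proves (a). The same argument shows that $L(0,\cdot,\cdot)$ has closed range.

**(b)** An observationally equivalent structure satisfies (4) with the same $P$ and $p$. By Assumption 3(ii), it has the same $\beta$. The difference of the two solutions then lies in $\ker L$, so it is zero. Since $\Delta AG=\nabla G\circ p$, this proves identification.

An injective operator with closed range is bounded below, so $|\delta|+\|h\|+\|z\|\le C\|L\|_\infty$ for $z=Ag$. Because $\|Ph\|_\infty\le C\|h\|$, the function $\Delta z=\Delta(R^\top\delta+\beta Ph-L)$ is uniformly bounded by $C\|L\|_\infty$. By (A.1), so is $\nabla\bar z$. Together with the $L^2$ bound, this bounds $\|\bar z\|_\infty$. Now (3) bounds $\|z\|_\infty$, and the definition of $L$ bounds $\|h\|_\infty$. This is (5).

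**(c)** We first describe $\ker L$ for $J=1$ and known $\beta$, without using $\nabla p\ne0$. Let $(\delta,h,z)\in\ker L$. Then $\Delta z=\Delta(W^\top\delta+\beta Ph)$ is $C^s$. As an $L^2$ limit of functions of $p$, it equals $\xi\circ p$ almost everywhere, for a bounded Borel function $\xi$. By (A.1) and the chain rule for Lipschitz functions, $\bar z=g\circ p$ for some primitive $g$ of $\xi$.

If $\delta=0$ and $\xi\circ p=0$, then $z$ is constant. Hence $h$ is constant, and both vanish. So a nonzero kernel element has $(\delta,\xi\circ p)\ne0$.

Now let $\nabla p\ne0$ everywhere. Near an interior point of $\mathcal X$, $p$ is one coordinate of a $C^s$ chart. Fubini's theorem and continuity then give a version of $\xi$ that is $C^s$ on the interior of $\mathscr S_p$, with $\Delta z=\xi\circ p$ throughout the open cube. From any point of $\mathcal X$ there is a short segment entering the open cube along which $p$ has nonzero derivative. Inverting $p$ on such segments shows that $\xi$ is $C^s$ up to the endpoints of $\mathscr S_p$.

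Extend $\xi$ to a $C^s$ function with compact support in $(0,1)$. For small $\tau$, $Q+\tau\xi$ has positive derivative, so it is the quantile function of a law satisfying Assumption 2(iii). Add $\tau$ times the kernel equation to (4), absorbing constants into the value function. The converse in Lemma 1 shows that $(\theta+\tau\delta,Q+\tau\xi)$ generates the same $p$. Hence identification fails if $\ker L\neq\{0\}$. ∎

### A.2. Proof of Proposition 1

Take $(\delta,h,z)\in\ker L$, with $\xi$ and $g$ as in A.1(c). Eliminating $h$ shows that $g$ solves (6) with $\vartheta=(0,\delta)$.

The averaged equation then holds Lebesgue almost everywhere on $\mathscr S_p$. Indeed, suppose a subset of $\mathscr S_p$ is null for the law of $p(X)$. The primitive of its indicator, composed with $p$, has zero gradient and is constant. The set is therefore Lebesgue null.

By (7), $\xi=g_\vartheta'$, and so $m(X)^\top(0,\delta)=\xi(p(X))$. The right side is a function of $m(X)^\top(1,\theta)$. If $\delta\ne0$, these two indices have a joint density, so one cannot be a function of the other. Thus $\delta=0$ and $\xi\circ p=0$, and the kernel is trivial. ∎

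### A.3. Proof of Proposition 2

Here $Ph=\int h+\alpha\int\omega h$, so $u(x)$ equals $(x_1,\dots,x_J)^\top$ plus a function of $x_d$. We claim that
$$z=W^\top\delta_\theta+c\,\alpha-h\in\mathcal G\quad\Longrightarrow\quad\delta_\theta=0,\ c=0,\ h\text{ is constant}.$$
Indeed, $\Delta z$ is a continuous function of $x_d$ and almost everywhere a function of $u$. Since $(u,x_d)$ is a coordinate system, Fubini's theorem makes $\Delta z$ locally constant, hence constant. So $\delta_\theta=0$, $c=0$ and $\Delta z=0$. By (A.1), $h$ is constant.

For Assumption 3(i), apply the claim with $c=\delta_\beta\int\omega V+\beta\int\omega h$, where $\delta_\beta=0$ if $\beta$ is known. It gives $\delta_\theta=0$, $h=0$ and $\delta_\beta\int\omega V=0$. For (ii), subtract (4) and apply the claim. It gives that $h-V$ is constant and $(\beta'-\beta)\int\omega V=0$.

It remains to show $\int\omega V\neq0$ when $\beta$ is unknown. Otherwise $PV$ is constant, so $V=r_\theta(\cdot,0)+S(\Delta r_\theta)$ up to a constant. This contradicts the hypothesis.

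For the last statement, take $J=1$, logistic $\eta$, and
$$r_\theta=(y-\tfrac12)\{x_1-\tfrac12+\theta(x_2-\tfrac12)\},\qquad\alpha=(2y-1)\alpha_0(x_2).$$
Fix $c\in(0,1)$ with $\beta c^2>1/2$. Let $\alpha_0$ be non-affine with values in $[c,1)$. Let $\omega$ be odd about $1/2$ and nonnegative to its right, with $|\omega|\le1$ and $\int|\omega|\ge c$.

The function $\log(2\cosh(\Delta r_\theta/2))$ is orthogonal to $\omega$ by symmetry. It therefore solves (1) up to a constant, and $u=\Delta r_\theta$. Direct calculation gives
$$\Pi(\tau,q)=\frac{2\,\mathbb E[\alpha_0|p(X)=q]\int\omega1\{p\le\tau\}}{1-\beta\int\omega\alpha_0(2p-1)} .$$
As $\theta\to\infty$, $p\to1\{x_2>1/2\}$ almost everywhere and $\mathscr S_p$ increases to $(0,1)$. By Fatou's lemma,
$$\liminf\ \beta^2\iint\Pi^2\ge\Big(\frac{\beta c^2}{1-\beta c^2}\Big)^2>1.\qquad∎$$

### A.4. Proof of Theorem 2

*The submodels are valid.* Let $M(u)=\max\{0,u_1,\dots,u_J\}$, so that $S=M*f_\eta$. As in the Williams–Daly–Zachary theorem, the density can be recovered by differentiation. Since $\sum_j\partial_jM=1-\prod_j1\{u_j<0\}$, the operator
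$$\mathcal D=(-1)^{J+1}\partial_1\cdots\partial_J(\partial_1+\dots+\partial_J)$$
maps $M$ to the Dirac mass at zero. Hence $M*(f_\eta+\tau\mathcal Da)=S+\tau a$. The function $\mathcal Da$ has compact support and integral zero. For small $\tau$, (10) therefore satisfies Assumptions 1 and 2.

*Scores.* Apply the implicit function theorem to (1) in $C(\mathcal X)$, where the derivative in $V$ is $I-\beta\bar P$. It shows that $V_\tau$ and $p_\tau$ are $C^2$ in $\tau$ for the uniform norm. The likelihood ratio of $(Y,X')$ given $X$ is thus $1+\tau\ell+O(\tau^2)$ uniformly, where
$$\ell=\zeta+\dot p^\top\Sigma^{-1}(e_Y-p).$$
Both $\ell$ and the remainder have mean zero given $X$. By uniform ergodicity, the law of $X_1$ changes by $o(1)$. The martingale central limit theorem and the ergodic theorem give local asymptotic normality: at $\tau=T^{-1/2}$, the log likelihood ratio is $T^{-1/2}\sum_t\ell(Z_t)-\frac12\mathbb E\ell^2+o_p(1)$.

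Differentiating (1) and $p=\nabla S(u)$ gives
$$\dot v-\dot V=\dot u^\top(e_y-p)-a(u),\qquad \dot u=H\dot p-H\nabla a(u).$$
Put $g=-a\circ\nabla G$. Absorbing the centering of $V$ into $\dot V$, we obtain
$$R^\top\delta+\beta P\dot V-\dot V-Ag=(e_y-p)^\top H\dot p-\beta\,\mathbb E[V(X')\zeta|X,Y].$$
By (3), the inner product of the right side with $w$ is $\mathbb E[\psi_w\ell]$. Hence
$$\mathbb E[\psi_w\ell]=\langle w,R^\top\delta+\beta P\dot V-\dot V-Ag\rangle\quad\text{for all }w\in L^2(\mu). \tag{A.2}$$

*The efficient score.* Call a score with $\delta=0$ a nuisance score. By (A.2), $\psi_w$ is orthogonal to all nuisance scores when $w\in\mathcal W$.

Conversely, let $\chi\in L^2(\nu)$ satisfy $\mathbb E[\chi|X]=0$ and be orthogonal to all nuisance scores. Since $\Sigma H$ is boundedly invertible, we can choose $\Delta w$ so that $\mathbb E[\chi-\psi_w|X,Y]=0$. Since $I-\beta\bar P$ is invertible, we can then choose $\bar w$ so that $\langle w,h-\beta Ph\rangle=0$ for all $h$.

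For $\delta=0$ and $a=0$, (A.2) now gives
$$0=\mathbb E[(\chi-\psi_w)\ell]=\mathbb E[(\chi-\psi_w)\zeta].$$
The admissible $\zeta$ are dense among functions with mean zero given $(X,Y)$, so $\chi=\psi_w$. Varying $a$ then gives $\langle w,A(a\circ\nabla G)\rangle=0$. For any $g\in C^1$, the function $g\circ\nabla S$ is a $C^1$ limit of such $a$ near $u(\mathcal X)$. Hence $w\in\mathcal W$.

Among functions with mean zero given $X$, the orthogonal complement of the nuisance scores is therefore $\{\psi_w:w\in\mathcal W\}$. By (A.2) and (9), a score with direction $\delta$ projects onto it as $\delta^\top\psi^*$. So $\psi^*$ is the efficient score.

*Conclusion.* By (9), $\delta^\top\mathcal I\delta=0$ if and only if $R^\top\delta\in\mathcal W^\perp$. Constants lie in $\mathcal G$, so $\mathcal W^\perp$ is the range of $L(0,\cdot,\cdot)$, which is closed by A.1(a). This proves the criterion for nonsingularity.

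The convolution theorem (van der Vaart and Wellner, 1996, Theorem 3.11.2) applies under local asymptotic normality with a linear space of scores. It states that if $\delta=\mathbb E[\tilde\psi\ell]$ for all scores, with $\tilde\psi$ in their closure, then every regular limit law is $N(0,\mathbb E\tilde\psi\tilde\psi^\top)$ convolved with another law. When $\mathcal I$ is nonsingular, take $\tilde\psi=\mathcal I^{-1}\psi^*$.

If instead $\delta^\top\mathcal I\delta=0$ for some $\delta\ne0$, there are submodels with direction $\delta$ and arbitrarily small $\mathbb E\ell^2$. Their limiting total variation distance from the true law is arbitrarily small. A regular limit law would then be invariant under translation by $\delta$, which is impossible. ∎

### A.5. Proof of Lemma 2

*A moment bound.* We use Corollary 1.3 of Tropp (2011). Let $D_t$ be $K\times K$ martingale differences with $|D_t|\le B$, and suppose that $\sum\mathbb E_{t-1}D_tD_t^\top$ and $\sum\mathbb E_{t-1}D_t^\top D_t$ have norm at most $v_0$. Then
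$$\Pr\Big(\Big|\sum D_t\Big|\ge r\Big)\le2K\exp\Big(-\frac{r^2/2}{v_0+Br/3}\Big).$$

Let $\Phi(Z)$ be a $K\times K$ matrix, $K\ge2$, with $|\Phi|\le B$ and $|\mathbb E\Phi\Phi^\top|,|\mathbb E\Phi^\top\Phi|\le v_1$. We claim that
$$\mathbb E|\mathbb E_1\Phi-\mathbb E\Phi|^2\le C\Big(\frac{v_1\log K}T+\frac{B^2\log^2K}{T^2}\Big). \tag{A.3}$$
Treat odd and even dates separately, and put
$$U(z)=\sum_{j\ge1}\{\mathbb E[\Phi(Z_{2j})|Z_0=z]-\mathbb E\Phi\}.$$
By (2), $U(z)$ is the expectation of $\Phi$ times a function bounded by $C$. So $|U|\le C\min(B,\sqrt{v_1})$. The matrices
$$D_t=\Phi(Z_t)-\mathbb E\Phi+U(Z_t)-U(Z_{t-2})$$
are martingale differences along dates of one parity, and are bounded by $CB$. Given $Z_{t-2}$ and its past, $Z_t$ has density at most $C\nu$. Hence both conditional second moments of $D_t$ have norm at most $Cv_1$. The terms in $U$ telescope, and integrating the tail bound gives (A.3).

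*Bias.* Let $K=\dim\varphi\asymp b^{-d}$, so that $K/T\asymp b^{2s}$. At each $x$, at most $C$ entries of $\varphi(x)$ are nonzero, and each is at most $C\sqrt K$ in absolute value. The function $\mathbb E\hat\nu$ is the projection of $\nu\in C^s$ onto products of piecewise polynomials. This projection is local and bounded in the uniform norm, so $\|\mathbb E\hat\nu-\nu\|_\infty\le Cb^s$.

*Operator norm.* Regard $\hat\nu-\nu$ as an integral operator in $x'$. Apply (A.3) to $\Phi=\varphi(X)\varphi(X')^\top1\{Y=y\}$, for which $B,v_1\le CK$. Together with the bias bound, this shows that the $L^2$ operator norm of $\hat\nu-\nu$ is $O_p(b^s\sqrt{\log T})$.

*Uniform norm.* Fix $h$ with $|h|\le1$. Its projection $h_b$ onto the span of $\varphi$ is bounded by $C$. Apply (A.3) to $\Phi=\operatorname{diag}(\varphi(X))\,h_b(X')1\{Y=y\}$, for which $B\le C\sqrt K$ and $v_1\le C$. This gives
$$\mathbb E\|(\hat\nu-\nu)h\|_\infty^2\le Cb^{2s}\log T .$$
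Any $h\in C^s$ has a 3-periodic extension $\sum_{j\in\mathbb Z^d}c_j\chi_j$, where $\chi_j$ are the Fourier exponentials and $\sum|c_j|^2(1+|j|)^{2s}\le C\|h\|^2_{C^s}$. By Cauchy–Schwarz,
$$\sup_{\|h\|_{C^s}\le1}\|(\hat\nu-\nu)h\|_\infty^2\le C\sum_j(1+|j|)^{-2s}\|(\hat\nu-\nu)\chi_j\|_\infty^2 .$$
Since $2s>d$, the right side has expectation $O(b^{2s}\log T)$.

Taking $h=1$ controls $\hat\mu-\mu$, and hence $\hat p-p$, because $\mu$ is bounded below. Finally,
$$(\hat P-P)h=\{(\hat\nu-\nu)h-(\hat\mu-\mu)Ph\}/\hat\mu .$$
The lemma follows because $b^s\sqrt{\log T}=o(\rho)$. ∎

### A.6. Proof of Theorem 3

Let $\mathcal E_T$ be the event in Lemma 2. In Steps 1–3 we fix an arbitrary sequence of first-half samples in $\mathcal E_T$ and take $T$ large. Since the sequence is arbitrary, the conclusions hold uniformly on $\mathcal E_T$.

The gradient of $q\mapsto g(q)+\nabla g(q)^\top(e_y-q)$ is $\nabla^2g(q)(e_y-q)$. Hence, uniformly in $(x,y)$,
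$$Ag-A_{\hat p}g=(e_y-\hat p)^\top\nabla^2g(\hat p)(p-\hat p)+O(\rho^2\|g\|_{C^3}). \tag{A.4}$$

**Step 1: the pilot.** Put $\tilde\delta=\tilde\gamma-\gamma$, $\tilde h=\tilde V-V$ and $\tilde g=\tilde G-G$. By (4), Lemma 2 and (A.4), the criterion (12) is at most $C\rho$ at the truth. Hence
$$|\tilde\theta|+\|\tilde V\|_{C^s}+\|\tilde G\|_{C^{s+1}}\le C,$$
and the fitted residual is at most $C\rho$. Replacing $(\hat P,\hat p)$ by $(P,p)$ changes that residual by at most $C\rho$. So the function
$$r_{\tilde\theta}+\tilde\beta P\tilde V-\tilde V-A\tilde G=L(\tilde\delta,\tilde h,A\tilde g)+(\tilde\beta-\beta)P\tilde h \tag{A.5}$$
is uniformly bounded by $C\rho$.

By Arzelà–Ascoli, every subsequence of pilots has a further subsequence converging in $\mathbb R^k\times\mathbb B\times C^0\times C^1$. At its limit, the left side of (A.5) vanishes. Assumption 3(ii) therefore gives $\tilde\beta\to\beta$. Now apply (5) and absorb the term $C|\tilde\beta-\beta|\|\tilde h\|_\infty$ into the left side:
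$$|\tilde\delta|+\|\tilde h\|_\infty+\|A\tilde g\|_\infty\le C\rho .$$
Since $\Delta A\tilde g=\nabla\tilde g\circ p$, this proves the claim about $\nabla\tilde G$. With (A.4) and Lemma 2, it also gives
$$N(\tilde h,\tilde g)\le C\rho,\qquad\|\hat R-R\|_\infty\le C\rho . \tag{A.6}$$

**Step 2: a perturbation bound.** For $g\in C^{s+1}$ and $0<r\le1$, we have
$$\sup_{\mathscr S_p}|\nabla^2g|\le C\Big(r^{-1}\sup_{\mathscr S_p}|\nabla g|+r^{s-1}\|g\|_{C^{s+1}}\Big). \tag{A.7}$$
To see this, take the Taylor polynomial of $\partial_jg$ of degree $s-1$ at a point $q\in\mathscr S_p$. On the ball supplied by Assumption 4, it is bounded by $\sup_{\mathscr S_p}|\nabla g|+Cr^s\|g\|_{C^{s+1}}$. By rescaling and the equivalence of norms on polynomials, its gradient at $q$ is at most $C/r$ times this bound.

By (A.4), $\|Ag\|_\infty\le CN(h,g)$, and hence $\sup_{\mathscr S_p}|\nabla g|\le CN(h,g)$. Taking $r=\rho^{1/s}$ in (A.7), and using $|\hat p-p|\le\rho$, gives
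$$\|\nabla^2g\circ\hat p\|_\infty\le C\rho^{-1/s}N(h,g). \tag{A.8}$$
Substituting into (A.4) yields $\|Ag-A_{\hat p}g\|_\infty\le C\rho^{1-1/s}N(h,g)$. The errors from $\hat\mu$, $\hat P$ and $\tilde\beta$ are of the smaller order $\rho N(h,g)$ in $L^2$. Thus, for all $w$, $h$ and $g$,
$$\big|\langle w,h-\tilde\beta\hat Ph+A_{\hat p}g\rangle_{\hat\mu}-\langle w,h-\beta Ph+Ag\rangle\big|\le C\rho^{1-1/s}\|w\|N(h,g).$$

Because $\rho^{1-1/s}=o(\lambda)$, this has two consequences. First, $w_i^*\in\hat{\mathcal W}$. Second, every $w\in\hat{\mathcal W}$ satisfies
$$|\langle w,h-\beta Ph+Ag\rangle|\le\lambda(1+\|w\|)N(h,g). \tag{A.9}$$

**Step 3: the instruments converge.** Taking $(h,g)=(\bar w,0)$ in (A.9) gives $\|\bar w\|\le\beta\|w\|+C\lambda(1+\|w\|)$. Since $\|w-\bar w\|^2\le C\,\Omega(w,w)$, it follows that
$$\|w\|\le C\,\Omega(w,w)^{1/2}+C\lambda\quad\text{for }w\in\hat{\mathcal W}. \tag{A.10}$$

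By (A.6) and (A.8), $\hat H\to H$ uniformly. By Lemma 2 and Step 1, $\hat\Sigma$, $\hat\sigma^2$ and $\hat\mu$ also converge uniformly. Hence
$$|\hat\Omega(w,w)-\Omega(w,w)|\le o(1)\|w\|^2 .$$
Comparing $\hat w_i$ with the feasible point $0$, and using (A.10), gives $\|\hat w_i\|\le C$.

Next compare $\hat w_i$ with the feasible point $w_i^*$. With $d_i=\hat w_i-w_i^*$, this gives
$$\Omega(d_i,d_i)+2\{\Omega(w_i^*,d_i)-\langle R_i,d_i\rangle\}\le o(1).$$
For fixed $h\in L^2(\mathcal X)$ and $g\in C^{s+1}$, the right side of (A.9) at $w=\hat w_i$ tends to zero. Such $g$ are dense in $C^1$, so every weak limit point of the bounded sequence $d_i$ lies in $\mathcal W$. By (9), the term in braces tends to zero. Therefore $\Omega(d_i,d_i)\to0$.

The set $\hat{\mathcal W}$ is convex and symmetric, so it contains $d_i/2$. Now (A.10) gives $\|\hat w_i-w_i^*\|\to0$, and hence $\hat{\mathcal I}\to\mathcal I$. The limit is nonsingular by Theorem 2. The factors multiplying $\hat w_i$ and $\Delta\hat w_i$ in $\hat\psi_i$ converge uniformly. By (4), it follows that $\hat\psi\to\psi^*$ in $L^2(\nu)$.

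**Step 4: the bias.** By (3), $\mathbb E[w(e_Y-\hat p)|X]=\Sigma\Delta w+\bar w(p-\hat p)$. Combining this with (A.4) gives
$$\int\Delta\hat w_i^\top\hat\Sigma\hat H(e_y-\hat p)\,d\nu=\langle\hat w_i,A\tilde G-A_{\hat p}\tilde G\rangle+O(\rho^2).$$
Consequently,
$$\int\hat\psi_i\,d\nu=-\langle\hat w_i,\ r_{\tilde\theta}+\tilde\beta P\tilde V-\tilde V-A\tilde G\rangle+O(\rho^2).$$
By (A.5), the right side equals
$$-\langle\hat w_i,R^\top\tilde\delta\rangle+\langle\hat w_i,\tilde h-\beta P\tilde h+A\tilde g\rangle+O(\rho^2).$$
The first term is $-(\hat{\mathcal I}\tilde\delta)_i+O(\rho^2)$, by (A.6) and Lemma 2. The second is $O(\lambda\rho)$, by (A.6) and (A.9). Using (11),
$$\int\hat\psi\,d\nu=-\hat{\mathcal I}(\tilde\gamma-\gamma)+o(T^{-1/2}). \tag{A.11}$$

**Step 5: the limit law.** Let $n=T/2$. The joint law of the two halves has density $f(X_{n+1}|X_n,Y_n)/\pi(X_{n+1})\le C$ with respect to the product of their marginal laws. It therefore suffices to prove $o_p$ statements as if the halves were independent.

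By (2), $\operatorname{Var}(\mathbb E_2\Phi)\le C\,\mathbb E\Phi^2/T$ for every scalar $\Phi\in L^2(\nu)$. Apply this to each $\hat\psi_i-\psi_i^*$, conditionally on the first half. Step 3 gives
$$\mathbb E_2\hat\psi=\mathbb E_2\psi^*+\int\hat\psi\,d\nu+o_p(T^{-1/2}).$$
With (A.11), this yields $\hat\gamma^{(1)}-\gamma=\mathcal I^{-1}\mathbb E_2\psi^*+o_p(T^{-1/2})$. The same argument applies with the halves exchanged, and averaging gives the stated expansion.

The $\psi^*(Z_t)$ are stationary, ergodic, square-integrable martingale differences, so the limit is $N(0,\mathcal I^{-1})$. Finally, (A.2) gives $\mathbb E[\mathcal I^{-1}\psi^*\ell]=\delta$ for every submodel (10). Le Cam's third lemma then shows that $\hat\gamma$ is regular. ∎

### A.7. Proof of Proposition 3

Let $d=20$ and $f\equiv1$. Let $m_1$ and $m_2$ be the centered sums of the first and last ten coordinates. Take $r_\theta=y(m_1+\theta m_2)$ with $\theta=1$, and let $\eta$ be logistic with scale $c$.

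Then $\Pi=0$, and the regressor of BSX is $m=(m_1,m_2)$. Its density $f_m$ is $C^8$ and vanishes on the boundary of its support. Assumptions 1, 2 and 4 are immediate, and Assumption 3 follows from Proposition 1.

Theorem 3 of BSX states the limit $N(0,4\operatorname{Var}[f_mf_\eta\vartheta-(Y-p)\nabla f_m])$ for an estimator of $\mathbb E[f_mf_\eta]\vartheta$, where $f_m$ is evaluated at $m(X)$ and $f_\eta$ at $m(X)^\top\vartheta$. By the delta method, the variance for the ratio $\theta=\vartheta_2/\vartheta_1$ is
$$\frac{4\,\mathbb E[p(1-p)(\partial_2f_m-\partial_1f_m)^2]}{(\mathbb E[f_mf_\eta])^2}.$$
As $c\to0$, the numerator tends to zero by dominated convergence, while $\mathbb E[f_mf_\eta]\to\int f_m(t,-t)^2dt>0$. So this variance tends to zero.

In this design $\sigma^2$ is constant, and
$$\sigma^2=\beta^2\operatorname{Var}S(m_1+m_2)\to\beta^2\operatorname{Var}\{(m_1+m_2)^+\}>0 .$$
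By (8) and (9), $\sigma^2\|w^*\|^2\le\mathcal I\le\|W\|\|w^*\|$. Hence $\mathcal I^{-1}\ge\sigma^2/\|W\|^2\ge\sigma^2/\mathbb Em_2^2$, which stays bounded away from zero. ∎
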